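# A Sharp Limit on Local Steps in Federated Dynamical Low-Rank Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated dynamical low-rank training (FeDLRT) lets clients take $s$ gradient steps in a shared, augmented basis before the server truncates the rank. We ask how much local training this truncation tolerates when the minimizer is exactly low rank and training starts close to it, at the correct rank. For learning rate $\lambda$, smoothness $L$ and condition number $\kappa$, the answer is $(s-1)\lambda L=32/(\sqrt\kappa+O(1))$. Below this threshold, FeDLRT converges linearly for heterogeneous clients. Above it, even one client with a least squares loss can stall at non-stationary points, from an open set of initial values and for arbitrarily small truncation tolerances. A second local step therefore raises the worst-case round count from order $\kappa$ to order $\kappa^{3/2}$. For least squares, we give an exact criterion for stalling. Freezing one coefficient block removes the effect and saves one of the three message exchanges per round.

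## 1 Introduction

Federated learning has two standard ways to save communication: several local steps per round, and compressed models. The FeDLRT scheme of Schotthöfer and Laiu [1] combines them. The server doubles a shared low-rank basis, the clients train a small coefficient matrix in it, and the server truncates the average.

The analysis in [1] gives loss descent for $s\lambda L\le 1/12$, up to a term proportional to the truncation tolerance. Its authors add that this term disappears when the problem has a low-rank solution, so that a stationary point is reached. We show that this last conclusion needs a much smaller learning rate. Truncation can undo all the progress of a round, arbitrarily close to the solution.

We obtain 1) **A sharp threshold** $32/\sqrt\kappa$ for the amount of local training, which determines the worst-case round count; 2) **An exact stalling criterion** for least squares, which for exact local solves reads $\kappa>17+12\sqrt2$; 3) **Stalling from most nearby initial values** in a $3\times2$ example, also for the time integrator underlying FeDLRT; 4) **A repair** with exact variance correction and less communication.

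## 2 Background and problem statement

**Federated optimization** minimizes $\mathcal L=\frac1C\sum_{c=1}^C\mathcal L_c$ over $W\in\mathbb R^{m\times n}$. We use the Frobenius inner product. Let $\mathcal M_r$ be the manifold of rank-$r$ matrices, with $2r\le\min(m,n)$. At $W=USV^\top\in\mathcal M_r$, the tangent projection is
$$P_WZ=Z-(I-UU^\top)Z(I-VV^\top).$$

**One round of FeDLRT** starts from $G=\nabla\mathcal L(W)$. The server computes orthonormal bases $\widetilde U=[U\mid\bar U]$ and $\widetilde V=[V\mid\bar V]$ with $2r$ columns, whose ranges contain those of $GV$ and $G^\top U$. In rank-deficient cases, any completion is allowed. Let $\Pi Z=\widetilde U\widetilde U^\top Z\widetilde V\widetilde V^\top$, with range $\mathcal S$. With the full variance correction of [1], which follows FedLin [2], client $c$ iterates
$$D_c^{j+1}=D_c^j-\lambda\Pi\big(\nabla\mathcal L_c(W+D_c^j)-\nabla\mathcal L_c(W)+G\big),\qquad D_c^0=0. \tag{1}$$
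The server forms $D=\frac1C\sum_cD_c^s$. It obtains $W^+$ by truncating the SVD of $W+D$ to the smallest rank whose error is below $\vartheta$.

**Assumption 1.** Each $\mathcal L_c$ is $C^2$ and $L$-smooth. Some $W_\star\in\mathcal M_r$ satisfies $\nabla\mathcal L(W_\star)=0$ and $H:=\nabla^2\mathcal L(W_\star)\succeq\mu I$, where $0<\mu<L$. Moreover, $0<\vartheta<\sigma_r(W_\star)$ and $0<\lambda\le1/L$.

We write
$$\kappa=L/\mu,\qquad \ell=(s-1)\lambda L.$$
Near $W_\star$, truncation equals the best rank-$r$ approximation $\mathcal R$. The map $\Psi(\xi)=\mathcal R(W_\star+\xi)$ parametrizes $\mathcal M_r$ near $W_\star$ by the tangent space $\mathcal T$ at $W_\star$. A run **stalls** if it converges to a fixed point $W\in\mathcal M_r$ with $P_W\nabla\mathcal L(W)\ne0$. Such a point is not even stationary on $\mathcal M_r$.

**Least squares instances** are those with
$$\mathcal L_c(W)=\tfrac12\langle W-Y_c,H(W-Y_c)\rangle,\qquad \mu I\preceq H\preceq LI,\qquad W_\star=\tfrac1C\textstyle\sum_cY_c .$$
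Let $K$ be the compression $\Pi H\Pi|_{\mathcal S}$. Then
$$D=-\phi(K)\Pi G,\qquad \phi(h)=\frac{1-(1-\lambda h)^s}{h}. \tag{2}$$
The local iterations have a common linear part, and the corrections average to zero. Hence (2) also describes the simplified and the uncorrected variants of [1]. For these instances we also allow exact local solves, written $s=\infty$, with $\phi(h)=1/h$.

**What do existing analyses leave open?** FeDLRT builds on the rank-adaptive basis update & Galerkin (BUG) integrator [3] and its use in training [5]. For gradient flows, that integrator decreases the loss up to the truncation tolerance [3, Theorem 5]. Known failures of such methods involve a large normal component that the basis update misses [6, 7], aggressive compression [8], or convergence to a matrix of lower rank [9]. In our setting the rank is correct, the singular values stay away from zero, and the normal component is arbitrarily small. To the best of our knowledge, the limit on local training in this setting has not been studied.

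## 3 Local training in FeDLRT: threshold and repair

### 3.1 Description of the stalling mechanism

The projections $\Pi$ and $P_W$ commute. Put $Q=P_W\Pi$. The augmentation ensures that $P_WG\in\mathcal S$, so
$$z:=\Pi G=g+b,\qquad g=P_WG=QG,\qquad b=(\Pi-Q)G .$$
We call the range of $\Pi-Q$ the *corner*. It corresponds to the lower right $r\times r$ block of the coefficient matrix.

The first local step moves the corner by $-\lambda b$. Later steps adjust the other three blocks to this new corner. Truncation then deletes the corner, to first order, but keeps the adjustments. They have relative size about $\ell\|b\|/\|g\|$, and $\|b\|/\|g\|$ can be of order $\sqrt\kappa$. For $\ell$ of order $1/\sqrt\kappa$, they can cancel the gradient step.

It is classical that a scaled gradient step followed by a Euclidean projection need not descend [10]. Truncated preconditioned low-rank iterations have the same form [11]. In FeDLRT, the scaling arises implicitly from the local steps, and it acts on a subspace that depends on the iterate.

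### 3.2 Analysis of FeDLRT near a low-rank minimizer

**Convergence below the threshold.** The first result needs neither convexity nor similarity of the client losses.

**Theorem 1.** *Let Assumption 1 hold, let $2\le s<\infty$, and suppose that*
$$\delta:=1-\ell\Big(\frac{\sqrt\kappa}{32}+40\Big)>0 .$$
*Then FeDLRT with full variance correction converges to $W_\star$ from a neighborhood of $W_\star$ in $\mathcal M_r$, with*
$$\mathcal L(W^+)-\mathcal L(W_\star)\le(1-\delta s\lambda\mu)\big(\mathcal L(W)-\mathcal L(W_\star)\big).$$

Appendix B contains the proof.

**Stalling above the threshold.** For $h\in[\mu,L]$, define
$$w(h)=\sqrt{\frac{L\mu}{h(L+\mu-h)}},\qquad \omega=\frac{1-w}{1+w},\qquad \Gamma=\max_{[\mu,L]}(\omega\phi)\cdot\max_{[\mu,L]}\frac{\omega}{\phi}.$$

**Theorem 2.** *Let $2\le s\le\infty$, and consider least squares instances satisfying Assumption 1.*

*(a) If $\Gamma<1$, then in every instance $W_\star$ is an isolated fixed point of FeDLRT in $\mathcal M_r$.*

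*(b) Let $\Gamma>1$, $m,n\ge3r$ and $W_\star\in\mathcal M_r$. Then there are an instance with minimizer $W_\star$ and a nonempty open set $\mathcal U\subset\mathcal T$ with the following property. For every admissible $\vartheta$, there is $\varepsilon_0>0$ such that FeDLRT stalls from $\Psi(\varepsilon\xi)$ for all $\xi\in\mathcal U$ and $0<\varepsilon<\varepsilon_0$.*

Appendix C contains the proof. It reduces the question to the definiteness of a symmetrized product of two positive matrices, a type of problem studied by Strang [12]. Here the two matrices are linked through the same Hessian. Evaluating $\Gamma$ gives the following.

**Corollary 1.** *For finite $s\ge2$, we have $\Gamma>1$ whenever $1/\ell\le\sqrt\kappa/32-1/2$. For $s=\infty$, the sign of $\Gamma-1$ is that of $\kappa-(17+12\sqrt2)$.*

Together with Theorem 1, this locates the transition:
$$\frac1\ell>\frac{\sqrt\kappa}{32}+40\ \Rightarrow\ \text{local convergence},\qquad \frac1\ell\le\frac{\sqrt\kappa}{32}-\frac12\ \Rightarrow\ \text{some instance stalls}.$$
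For $\lambda=1/L$ and $s=20$, stalling instances exist once $\kappa\ge313$. For $\lambda=1/(24Ls)$, the choice in the convergence proof of [1], they exist for every $s\ge2$ once $\kappa\ge2.5\cdot10^6$. This is compatible with the bounds in [1] that retain the term in $\vartheta$. It shows that the term cannot be dropped for low-rank solutions.

**Corollary 2.** *Let $2\le s<\infty$ and $\kappa\ge1024$. Over all $\lambda\le1/L$, the best local contraction factor per round that FeDLRT can guarantee under Assumption 1 is $1-\Theta(\kappa^{-3/2})$, with absolute constants.*

### 3.3 FeDLRT with a frozen corner

We let the clients train only the three tangent blocks:
$$D_c^{j+1}=D_c^j-\lambda\Big(Q\big(\nabla\mathcal L_c(W+D_c^j)-\nabla\mathcal L_c(W)\big)+g\Big),\qquad D_c^0=0. \tag{3}$$
Each client then uploads the coefficients of
$$D_c^s-s\lambda(\Pi-Q)\nabla\mathcal L_c(W). \tag{4}$$
The server averages and truncates as before. The corner of the average is $-s\lambda b$, so it can still increase the rank. For $s=1$, this is the original scheme.

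Filling the corner by one Euler step was proposed for a parallel integrator in [4, Remark 3.1], to reduce computation. Decoupling the blocks is also the classical remedy in [10]. We show that it removes the threshold.

**Theorem 3.** *Scheme (3)–(4) has the following properties.*

*(a) For $L$-smooth clients and $s\lambda L\le1$, every round satisfies $\mathcal L(W+D)\le\mathcal L(W)-\frac{s\lambda}{5}\|\Pi G\|^2$.*

*(b) If Assumption 1 also holds, the scheme converges locally, and the loss gap contracts by $1-s\lambda\mu/3$ per round.*

*(c) On least squares instances satisfying Assumption 1, it converges locally for every $s\le\infty$, with factor $1-\lambda\mu/2$.*

Appendix E contains the proof.

### 3.4 Communication cost

Full variance correction needs three message exchanges per round, because $b$ can only be computed once the clients know $\bar U$ and $\bar V$. Iteration (3) needs only $g$. The server obtains it from the basis gradients $GVS^\top$ and $G^\top US$, and sends its three $r\times r$ blocks together with $\bar U,\bar V$.

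| Method | Exchanges per round | Worst-case rounds per halving of the loss gap near $W_\star$, best $\lambda$ |
|---|---|---|
| FeDLRT, $s=1$ (no correction needed) | 2 | $O(\kappa)$ |
| FeDLRT, full correction, $s\ge2$ | 3 | $\Theta(\kappa^{3/2})$ |
| Frozen corner, any finite $s$ | 2 | $O(\kappa)$ |

## 4 Explicit least squares examples

Let $W\in\mathbb R^{3\times2}$ and $r=1$, with indices starting at $0$. We consider three independent regression tasks, one per row:
$$\mathcal L(W)=\frac12\sum_{i=0}^2e_i^\top(W-W_\star)\Sigma_i(W-W_\star)^\top e_i. \tag{5}$$

**A fixed point that can be checked by hand.** Take $s=2$, $\lambda=10^{-3}$, $\Sigma_0=I$, and
$$\Sigma_1=\begin{pmatrix}1&21\\21&900\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}314&314\\314&316\end{pmatrix},\qquad W_\star=\begin{pmatrix}1&0\\-314\varepsilon&0\\-\varepsilon&0\end{pmatrix}.$$
At $W=e_0e_0^\top$, the nonzero rows of $G$ are $314\varepsilon(1,21)$ and $314\varepsilon(1,1)$. Thus $\bar U=(0,1,1)^\top/\sqrt2$, and both lower rows of $z$ equal $314\varepsilon(1,11)$. On such matrices, $K$ acts as $(\Sigma_1+\Sigma_2)/2$, which maps $(1,11)$ to $(2000,\,6855.5)$.

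Both lower rows of $D=-\lambda(2z-\lambda Kz)$ are therefore $-0.314\,\varepsilon\,(0,\,15.1445)$. The whole update lies in the corner and has norm below $7\varepsilon$. For $\vartheta=0.01$ and $\varepsilon=1/700$, truncation returns $W$, whose relative error exceeds $40\%$.

**Stalling from most initial values.** Now take $W_\star=e_0e_0^\top$, $\Sigma_0=\mu I$, and
$$\Sigma_i=\mu I+(L-\mu)v_iv_i^\top,\qquad v_1=\frac{(\sqrt\mu,\sqrt L)^\top}{\sqrt{L+\mu}},\qquad v_2=\frac{(1,1)^\top}{\sqrt2}. \tag{6}$$

**Theorem 4.** *For every $\nu>1$, there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$, $2\le s<\infty$, $0<\vartheta<1$ and $\ell=32\nu/\sqrt\kappa$. There is an open cone in $\mathcal T$, of standard Gaussian measure at least $1-3/\kappa$, such that for each $\xi$ in it, FeDLRT on (5)–(6) stalls from $\Psi(\varepsilon\xi)$ for all sufficiently small $\varepsilon>0$.*

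*The same holds for the rank-adaptive BUG integrator [3] applied to $\dot W=-\nabla\mathcal L(W)$, with exact substeps, augmented bases of $2r$ columns, and step size $\Delta t=32\nu/(L\sqrt\kappa)$.*

Appendix D contains the proof.

**In conclusion,** FeDLRT tolerates local training up to $(s-1)\lambda L\approx32/\sqrt\kappa$, and freezing the corner removes this restriction. The threshold results are local and assume exact gradients, and the neighborhoods depend on the instance. We do not settle the case $\Gamma=1$, or determine the additive constant in the convergence threshold for $1/\ell$.

## A Notation and auxiliary lemmas

We write $p=(L+\mu)/2$, $q=\sqrt{L\mu}$ and $P=P_{W_\star}$. Norms of linear maps are operator norms.

We use standard properties of truncation [13]. The map $\mathcal R$ is smooth near $W_\star$. For $W\in\mathcal M_r$ near $W_\star$ and small $Z$,
$$\mathcal R(W+Z)=W+P_WZ+O(\|Z\|^2),\qquad \mathcal R(W+Z)=W\ \text{ if }P_WZ=0. \tag{7}$$

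**Lemma 1.** *Let $\widehat H$ be symmetric with spectrum in $[\mu,L]$. Let $\widehat H\xi=g+b$ with $b\perp\xi$ and $b\perp g$. Then*
$$\mu\|\xi\|\le\|g\|,\qquad \|b\|\le\tfrac12\sqrt\kappa\,\|g\|,\qquad \|g+b\|\le\sqrt\kappa\,\|g\|,$$
$$\langle g,\widehat H(g+b)\rangle\le L\Big(\frac{\sqrt\kappa}{16}+2\Big)\|g\|^2 .$$

*Proof.* The first bound follows from $\mu\|\xi\|^2\le\langle\xi,\widehat H\xi\rangle=\langle\xi,g\rangle$. Since $\widehat H^2\preceq2p\widehat H-q^2I$,
$$\|g\|^2+\|b\|^2\le2p\|\xi\|\|g\|-q^2\|\xi\|^2\le(p/q)^2\|g\|^2 .$$
This gives the next two bounds, because $(p/q)^2-1\le\kappa/4$ and $p/q\le\sqrt\kappa$.

For the last bound, set
$$h_0=\frac{p+q}2,\qquad \alpha=p+h_0,\qquad \gamma=qh_0,\qquad \Lambda=\frac{(p+q)(p+3q)}{4q}.$$
Comparing coefficients shows that
$$(h^2-\alpha h-\gamma)^2+4\gamma h(h-\Lambda)=(h-\mu)(h-L)(h-h_0)^2,$$
and the right side is nonpositive on $[\mu,L]$. Subtract the vanishing terms $\alpha\langle g,b\rangle$ and $\gamma\langle b,\widehat H^{-1}(g+b)\rangle$ from $\langle g,\widehat H(g+b)\rangle$. In an eigenbasis of $\widehat H$, the result is
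$$\sum_i\Big[h_ig_i^2+\Big(h_i-\alpha-\frac\gamma{h_i}\Big)g_ib_i-\frac\gamma{h_i}b_i^2\Big]\le\sum_i\Big[h_i+\frac{(h_i^2-\alpha h_i-\gamma)^2}{4\gamma h_i}\Big]g_i^2\le\Lambda\|g\|^2,$$
where we maximized over each $b_i$. Finally,
$$\Lambda=\frac{p^2}{4q}+p+\frac{3q}4\le\frac{L\sqrt\kappa}{16}+p+\frac{15q}{16}\le L\Big(\frac{\sqrt\kappa}{16}+2\Big).\qquad\square$$

Next, consider a least squares instance with $W_\star=U_\star S_\star V_\star^\top$. Call $\xi\in\mathcal T$ *regular* if $[U_\star\mid(H\xi)V_\star]$ has rank $2r$ and, unless $n=2r$, so does $[V_\star\mid(H\xi)^\top U_\star]$. The augmented bases at $W_\star$ for the gradient $H\xi$ then determine a unique projection $\Pi_\xi$ and a compression $K_\xi$. Define the *limit map*
$$F(\xi)=\xi-P\phi(K_\xi)\Pi_\xi H\xi .$$
A *trap* is a regular fixed point $\xi_0$ of $F$ with $\|F'(\xi_0)P\Pi_{\xi_0}\|<1$.

**Lemma 2.** *Write one round of FeDLRT as $\Psi(\varepsilon\xi)\mapsto\Psi(\varepsilon F_\varepsilon(\xi))$.*

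*(a) Near any regular point, $F_\varepsilon(\xi)$ extends to $\varepsilon=0$, jointly continuously, with $F_0=F$.*

*(b) If $\xi_0$ is a trap, there are a neighborhood $\mathcal U$ of $\xi_0$ and $\varepsilon_0>0$ such that FeDLRT stalls from $\Psi(\varepsilon\xi)$ for all $\xi\in\mathcal U$ and $0<\varepsilon<\varepsilon_0$.*

*Proof.* For $W=\Psi(\varepsilon\xi)$, the quotient $G/\varepsilon=H(W-W_\star)/\varepsilon$ extends smoothly to $\varepsilon=0$, with value $H\xi$. By regularity and (2), so do $\Pi$, $Q$, $D/\varepsilon$ and
$$d(\varepsilon,\xi):=P_WD/\varepsilon .$$
We have $d=Qd$ and $d(0,\xi)=F(\xi)-\xi$.

The map $\chi=\Psi^{-1}\circ\mathcal R$ is smooth, with $\chi'(W_\star)=P$. By definition, $\varepsilon F_\varepsilon(\xi)=\chi(W+D)$. By (7), $\varepsilon\xi=\chi(W+D-P_WD)$. Hence
$$\xi^+:=F_\varepsilon(\xi)=\xi+Jd,\qquad J=\int_0^1\chi'(W+D-tP_WD)\,dt .$$
The operator $J$ is continuous and equals $P$ at $\varepsilon=0$. This proves (a).

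For (b), let $N$ be the average of $\partial_\xi d$ over the segment from $\xi$ to $\xi^+$. Then
$$d(\varepsilon,\xi^+)=(I+NJ)Q\,d(\varepsilon,\xi).$$
The operator $(I+NJ)Q$ is continuous and equals $F'(\xi_0)P\Pi_{\xi_0}$ at $(0,\xi_0)$. Also, $PH\xi_0\ne0$. So there are $\rho<1$ and $\delta_0>0$ such that, for $0<\varepsilon\le\delta_0$ and $\|\xi-\xi_0\|\le\delta_0$,
$$\|d(\varepsilon,\xi^+)\|\le\rho\|d(\varepsilon,\xi)\|,\qquad \|\xi^+-\xi\|\le2\|d(\varepsilon,\xi)\|,\qquad P_WG\ne0 .$$
Since $d(0,\xi_0)=0$, all $(\varepsilon,\xi)$ sufficiently close to $(0,\xi_0)$ satisfy
$$\|\xi-\xi_0\|+\frac{2\|d(\varepsilon,\xi)\|}{1-\rho}<\delta_0 .$$
The left side does not increase in a round. The iterates therefore stay in the ball, and their steps decay geometrically. They converge to a zero of $d$ at which $P_WG\ne0$. $\square$

## B Convergence below the threshold

*Proof of Theorem 1.* Let $\varepsilon=\|W-W_\star\|$ and $\xi=P_W(W-W_\star)$. Error terms refer to $\varepsilon\to0$ and are uniform in the choice of $\Pi$.

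By (7) with $Z=W_\star-W$, we have $W-W_\star=\xi+O(\varepsilon^2)$. Thus $G=H\xi+o(\varepsilon)$. Let $\widehat H$ be the compression of $H$ to the range of $P_W+\Pi-Q$. Then
$$\widehat H\xi=P_WH\xi+(\Pi-Q)H\xi .$$
These two summands satisfy the hypotheses of Lemma 1 and differ from $g$ and $b$ by $o(\varepsilon)$. In particular, $\|g\|$ is of exact order $\varepsilon$, and
$$\mathcal L(W)-\mathcal L(W_\star)=\tfrac12\langle\xi,H\xi\rangle+o(\varepsilon^2)\le\frac{\|g\|^2}{2\mu}+o(\varepsilon^2). \tag{8}$$

The hypothesis gives $\ell\sqrt\kappa\le32$ and $\ell\le1/40$. Linearizing (1) gives
$$D=-\frac1C\sum_c\phi\big(\Pi\nabla^2\mathcal L_c(W_\star)\Pi\big)z+o(\varepsilon).$$
Furthermore,
$$\frac{\phi(h)}{s\lambda}=\sum_{j\ge0}\frac1s\binom s{j+1}(-\lambda h)^j,\qquad \frac1s\binom s{j+1}(\lambda L)^j\le\frac{\ell^j}{(j+1)!}. \tag{9}$$
The terms with $j\ge2$ sum to at most $\ell^2/4$ in norm. Therefore
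$$D=-s\lambda\Big(z-\frac{\ell}{2L}\Pi Hz+R\Big),\qquad \|R\|\le\frac{\ell^2}4\|z\|+o(\varepsilon)\le8\ell\|g\|+o(\varepsilon).$$
Since $\Pi g=g$, the last bound of Lemma 1 yields
$$\langle g,D\rangle\le-s\lambda\Big(1-\frac{\ell\sqrt\kappa}{32}-9\ell\Big)\|g\|^2+o(\varepsilon^2).$$

Next, $\|g-\frac\ell{2L}QHg\|\le\|g\|$ and $\|QHb\|=\|Q(H-\frac L2I)b\|\le\frac L2\|b\|$. Hence
$$\|P_WD\|\le s\lambda\Big(1+\frac{\ell\sqrt\kappa}8+8\ell\Big)\|g\|+o(\varepsilon)\le5.2\,s\lambda\|g\|+o(\varepsilon).$$
By smoothness and (7),
$$\mathcal L(W^+)-\mathcal L(W)\le\langle g,P_WD\rangle+\tfrac L2\|P_WD\|^2+O(\varepsilon^3). \tag{10}$$
As $s\lambda L\le2\ell$, the quadratic term is at most $28\ell s\lambda\|g\|^2+o(\varepsilon^2)$. So the right side of (10) is at most $-\delta s\lambda\|g\|^2+o(\varepsilon^2)$. With (8), this gives the claimed contraction for small $\varepsilon$.

Finally, $W^+-W=O(\varepsilon)$, and the loss gap is of exact order $\varepsilon^2$. Thus the part of a small sublevel set near $W_\star$ is mapped into itself, and the contraction applies in every round. $\square$

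## C Analysis of stalling

### C.1 Proof of Theorem 2(a)

Suppose that fixed points $W_j\ne W_\star$ converge to $W_\star$. Along a subsequence, $(W_j-W_\star)/\|W_j-W_\star\|\to\xi\in\mathcal T$ and $\Pi_j\to\Pi$. The limit $\Pi$ commutes with $P$, and $\Pi PH\xi=PH\xi\ne0$. Let $\mathcal S$ and $K$ belong to $\Pi$. Put $z=\Pi H\xi\ne0$ and $y=\phi(K)z$. By (2) and (7), $Py=0$.

Let $\widehat H$ be the compression of $H$ to $\mathcal T+\mathcal S$. Then $\widehat H\xi=(P+\Pi-\Pi P)H\xi=z$. The compression $M$ of $\widehat H^{-1}$ to $\mathcal S$ thus satisfies
$$\langle y,Mz\rangle=\langle y,\xi\rangle=0 .$$
The Schur complement formula, and the bound $1/h\le(L+\mu-h)/(L\mu)$ on $[\mu,L]$, give
$$K^{-1}\preceq M\preceq\frac{(L+\mu)I-K}{L\mu}=K^{-1}w(K)^{-2}.$$

Since $\Gamma<1$, we can choose $t$ with $\max(\omega\phi)<t<1/\max(\omega/\phi)$. This means that $|\phi-t|<w(\phi+t)$ on $[\mu,L]$. Consequently
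$$f(h)=\frac1h\Big((\phi(h)+t)^2-\frac{(\phi(h)-t)^2}{w(h)^2}\Big)$$
is positive there. By polarization,
$$0=4t\langle y,Mz\rangle=\langle y+tz,M(y+tz)\rangle-\langle y-tz,M(y-tz)\rangle\ge\langle z,f(K)z\rangle>0,$$
a contradiction. $\square$

### C.2 Proof of Theorem 2(b)

By Lemma 2, it suffices to construct a trap.

**Step 1: a $3\times3$ Hessian.** Let $h_1$ and $h_2$ maximize $\omega\phi$ and $\omega/\phi$. They lie in $(\mu,L)$, since $\omega$ vanishes at the endpoints. With $\phi_i=\phi(h_i)$ and $w_i=w(h_i)$, the condition $\Gamma>1$ reads
$$\frac{\phi_1-\phi_2}{\phi_1+\phi_2}>\frac{w_1+w_2}{1+w_1w_2}. \tag{11}$$
Define
$$\rho_i=\frac{w_ih_i}{w_1h_1+w_2h_2},\qquad \beta_i=\sqrt{\rho_i(L-h_i)(h_i-\mu)},$$
$$K=\operatorname{diag}(h_1,h_2),\qquad \widehat B=\begin{pmatrix}K&\beta\\\beta^\top&\sum_i\rho_i(L+\mu-h_i)\end{pmatrix}.$$
The leading $2\times2$ blocks of $\widehat B-\mu I$ and $LI-\widehat B$ are positive definite, and both Schur complements vanish. Hence $\mu I\preceq\widehat B\preceq LI$.

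The Schur complement of $K$ in $\widehat B$ is $L\mu\sum_i\rho_i/h_i$. The leading block $M$ of $\widehat B^{-1}$ therefore satisfies
$$M_{ii}=\frac{1+y_i}{h_i},\qquad M_{12}^2=\frac{y_1y_2}{h_1h_2},\qquad y_i=\frac{1-w_i^2}{w_i(w_1+w_2)}.$$
Since $y_i/(1+y_i)=(1-w_i^2)/(1+w_1w_2)$, inequality (11) gives
$$\frac{M_{12}^2}{M_{11}M_{22}}=1-\Big(\frac{w_1+w_2}{1+w_1w_2}\Big)^2>\frac{4\phi_1\phi_2}{(\phi_1+\phi_2)^2}.$$
So $\phi(K)M+M\phi(K)$ has negative determinant. Choose $z\in\mathbb R^2$ with $\langle Mz,\phi(K)z\rangle<0$.

View $\mathbb R^2$ as the first two coordinates of $\mathbb R^3$. Complete $f_1=Mz/\|Mz\|$ and $f_2=(0,0,1)^\top$ to an orthonormal basis $f_1,f_2,f_3$. Then $\operatorname{span}(f_1,f_3)=\mathbb R^2$, and
$$\widehat B^{-1}z\in\operatorname{span}(f_1,f_2),\qquad \langle f_1,z\rangle>0,\qquad \langle f_1,\phi(K)z\rangle<0. \tag{12}$$
Let $B_1$ be the matrix of $\widehat B$ in this basis.

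**Step 2: embedding.** Extend the singular vectors $u_{k0},v_{k0}$ of $W_\star$ to orthonormal families $u_{ki},v_{ki}$, where $1\le k\le r$ and $i=0,1,2$. Put
$$E_{ki}=\frac{u_{ki}v_{k0}^\top+u_{k0}v_{ki}^\top}{\sqrt2}\quad(i=1,2),\qquad E_{k3}=u_{k1}v_{k1}^\top .$$
Let $B$ be a symmetric $3\times3$ matrix with spectrum in $[\mu,L]$ and leading $2\times2$ block $A$. Let $H$ act as $B$ on each triple $E_{k1},E_{k2},E_{k3}$, and as $\mu I$ on the orthogonal complement.

Consider $\xi=\sum_k(a_{k1}E_{k1}+a_{k2}E_{k2})$ with nonzero $a_k\in\mathbb R^2$. Write $Aa_k=\|Aa_k\|e_{\psi_k}$, where $e_\psi=(\cos\psi,\sin\psi)^\top$. Then $\xi$ is regular, with new basis vectors
$$\bar u_k=\cos\psi_k\,u_{k1}+\sin\psi_k\,u_{k2},\qquad \bar v_k=\cos\psi_k\,v_{k1}+\sin\psi_k\,v_{k2}.$$
Put $\hat g_k=\cos\psi_k\,E_{k1}+\sin\psi_k\,E_{k2}$ and $\hat n_k=\bar u_k\bar v_k^\top$. The first is tangent and the second lies in the corner. The projection $\Pi_\xi$ maps the $k$-th triple into $\operatorname{span}(\hat g_k,\hat n_k)$ by the matrix $X_{\psi_k}$, where
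$$X_\psi=\begin{pmatrix}\cos\psi&\sin\psi&0\\0&0&\cos^2\psi\end{pmatrix}.$$
This plane is therefore invariant under $K_\xi$, which acts on it as $K_{\psi_k}$, where $K_\psi=\mu I+X_\psi(B-\mu I)X_\psi^\top$. The limit map becomes
$$a_k\mapsto a_k-\eta(\psi_k)Aa_k,\qquad \eta(\psi)=(1,0)\,\phi(K_\psi)X_\psi B\binom{A^{-1}e_\psi}{0}. \tag{13}$$
We use two facts about $\eta$.

- For $B=B_1$, (12) gives $\eta(0)=\langle f_1,\phi(K)z\rangle/\langle f_1,z\rangle<0$.
- If $Ae_\psi=\alpha e_\psi$, then $\eta(\psi)=[\phi(K_\psi)K_\psi]_{11}/\alpha>0$.

**Step 3: a simple zero with small slope.** Let $\mathcal B$ be the open convex set of all $B$ with spectrum in $(\mu,L)$, and put $e_\psi^\perp=(-\sin\psi,\cos\psi)^\top$. Written out,
$$\eta=[\phi(K_\psi)]_{11}+[\phi(K_\psi)]_{12}\cos^2\psi\;(B_{31},B_{32})A^{-1}e_\psi .$$
The first term is positive. So at a zero of $\eta$ we have $[\phi(K_\psi)]_{12}\cos^2\psi\ne0$. We also have $\langle e_\psi^\perp,A^{-1}e_\psi\rangle\ne0$ there, because $e_\psi$ is not an eigenvector of $A$.

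Add $t\,e_\psi^\perp$ to $(B_{31},B_{32})$, keeping $B$ symmetric. This leaves $A$ and $K_\psi$ unchanged, and changes $\eta$ at a nonzero rate. Thus $0$ is a regular value of $(\psi,B)\mapsto\eta$. By the parametric form of Sard's theorem, for almost every $B\in\mathcal B$ all zeros of $\psi\mapsto\eta(\psi)$ are simple.

The open set $\mathcal O=\{B\in\mathcal B:\min_\psi\eta<0\}$ contains all matrices of $\mathcal B$ near $B_1$, and it omits $pI$. It therefore has a boundary point $B_0\in\mathcal B$. For $B_0$ we have $\eta\ge0$, so $\eta'=0$ at every zero. By compactness of the circle, $|\eta'|<1/L$ at every zero for all $B$ near $B_0$. Fix such a $B\in\mathcal O$ with only simple zeros.

Take a maximal arc on which $\eta<0$. By the second fact above, $\tau(\psi)=\langle e_\psi^\perp,Ae_\psi\rangle$ does not vanish on its closure. The derivative $\eta'$ has opposite signs at its two ends, and $|\tau|\le L$. So one end $\psi_0$ satisfies
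$$\eta(\psi_0)=0,\qquad 0<\eta'(\psi_0)\tau(\psi_0)<1 .$$

**Step 4: the trap.** Define $\xi_0$ by $a_k=A^{-1}e_{\psi_0}$ for all $k$. It is a regular fixed point. Moving along $\hat g_k$ changes $\psi_k$ at rate $\tau(\psi_0)$, so (13) gives
$$F'(\xi_0)\hat g_k=\big(1-\eta'(\psi_0)\tau(\psi_0)\big)\hat g_k .$$
Now let $Z$ lie in the range of $P\Pi_{\xi_0}$ and be orthogonal to all $\hat g_k$. Then $\langle Z,E_{ki}\rangle=\langle Z,\Pi_{\xi_0}E_{ki}\rangle=0$, so $HZ=\mu Z$. Adding a small multiple of $Z$ to $\xi_0$ thus leaves $\Pi_\xi$ unchanged, and
$$F'(\xi_0)Z=(1-\mu\phi(\mu))Z .$$
Both factors lie in $[0,1)$, and they act on orthogonal subspaces. Hence $\xi_0$ is a trap. $\square$

### C.3 Proof of Corollaries 1 and 2

*Finite $s$.* Let $0<h<L$ and $x=1-\lambda h$. Bernoulli's inequality gives
$$\frac{1-x^s}{\lambda h\,x^{s-1}}=\sum_{j=0}^{s-1}x^{-j}\ge s\Big(1+\frac{\ell h}{2L}\Big).$$
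Therefore
$$-(\ln\phi)'(h)=\frac1h-\frac{s\lambda x^{s-1}}{1-x^s}\ge\frac1{h+2L/\ell}.$$
Take $h_{1,2}=p(1\mp1/\sqrt2)$. At both points, $w=\sqrt2\,q/p$. The hypothesis forces $\sqrt\kappa>16$, so $w<1$ and both points lie in $(\mu,L)$. Integration gives
$$\frac{\phi(h_1)}{\phi(h_2)}\ge\frac{1+y}{1-y},\qquad y=\frac{p}{\sqrt2\,(p+2L/\ell)}.$$
By hypothesis, $p+2L/\ell\le L\sqrt\kappa/16\le p^2/(4q)$. Thus $y\ge2w>2w/(1+w^2)$. It follows that $\phi(h_1)/\phi(h_2)>(1+w)^2/(1-w)^2$, and so $\Gamma>1$.

*Exact solves.* Here $\Gamma$ is scale invariant, so we may fix $p=3$. Decreasing $q$ increases $\kappa$, enlarges $[\mu,L]$ and strictly increases $\omega$. So $\Gamma$ is strictly increasing in $\kappa$. At $q=1$ we have $\kappa=17+12\sqrt2$, and
$$(h+2)^2-h(6-h)(h-2)^2=(h^2-5h+2)^2 .$$
This identity says that $\omega(h)\le\min(h/2,\,2/h)$, with equality at $h=(5\pm\sqrt{17})/2$. These points lie in $(\mu,L)$, on opposite sides of $2$. Hence $\Gamma=\frac12\cdot2=1$, which proves Corollary 1.

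*Round count.* For $1/\ell=\sqrt\kappa/16+80$, Theorem 1 gives a factor at most $1-\ell/(2\kappa)=1-\Omega(\kappa^{-3/2})$.

Conversely, guaranteed local convergence requires $1/\ell>\sqrt\kappa/32-1/2\ge\sqrt\kappa/64$. Then $s\lambda\mu\le2\ell/\kappa<128\kappa^{-3/2}$. For $H=\mu I$ and the initial value $(1+\varepsilon)W_\star$, each round multiplies the error by $(1-\lambda\mu)^s\ge1-s\lambda\mu$. This proves Corollary 2. $\square$

## D Stalling from most initial values

*Proof of Theorem 4.* Write the first row of $\Sigma_i$ as $\alpha_i(1,\zeta_i)$. Then
$$\alpha_1=\frac{q^2}p,\qquad \zeta_1=\frac{L-\mu}{2q},\qquad \alpha_2=p,\qquad \zeta_2=\frac{L-\mu}{L+\mu}.$$

For the BUG integrator, put $\ell=L\Delta t$ and $\phi(h)=(1-e^{-h\Delta t})/h$. Its Galerkin step is then (2), and $\phi/\phi(0)$ obeys the coefficient bound in (9), with the same linear term. Its right basis spans $\mathbb R^2$. Its left basis is augmented by the vector with entries $\phi(V^\top\Sigma_iV)(GV)_i$, which after division by $\varepsilon$ is smooth in $(\varepsilon,\xi)$. The proof of Lemma 2 therefore applies unchanged, with this choice of $\Pi_\xi$.

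To treat both methods together, let $\gamma_i=1$ for FeDLRT and $\gamma_i=\phi(\alpha_i)/\phi(0)$ for BUG. Put $\tilde\alpha_i=\gamma_i\alpha_i$.

A tangent vector consists of row $0$ and the entries $a_1,a_2$ at positions $(1,0)$ and $(2,0)$. It is regular if $a\ne0$. The new left basis vector is proportional to $(0,\tilde\alpha_1a_1,\tilde\alpha_2a_2)$. Let $x_1=x$ and $x_2=1-x$ be its two lower squared entries after normalization. The limit map multiplies row $0$ by $1-\mu\phi(\mu)\in[0,1)$ and sends
$$a_i\mapsto(1-\tilde\alpha_i\eta(x))\,a_i,\qquad \eta(x)=(1,0)\,\phi(x_1\Sigma_1+x_2\Sigma_2)\sum_{i=1}^2\frac{x_i}{\gamma_i}\binom1{\zeta_i}.$$

Fix $\nu$ and let $\kappa\to\infty$. By (9), the following estimates hold in $C^1([0,1])$, uniformly in $s$:
$$\frac{(1,0)\,\phi(x_1\Sigma_1+x_2\Sigma_2)}{\phi(0)}=\Big(1+O(\ell),\ -\frac\ell4(1-x)+O(\ell^2)\Big),$$
$$\sum_i\frac{x_i}{\gamma_i}(1,\zeta_i)=\Big(1+O(\ell),\ \frac{x\sqrt\kappa}2+O(1)\Big).$$
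Consequently,
$$\eta(x)/\phi(0)=1-4\nu x(1-x)+O(\kappa^{-1/2}).$$
For large $\kappa$, the function $\eta$ thus has exactly two zeros $x_-<\frac12<x_+$ in $(0,1)$. Both are simple, and $\eta$ is negative exactly between them. Since $\phi(0)L\le2\ell$, we also have $\tilde\alpha_i\eta=O(\ell)$ in $C^1$.

In the variable $y=\ln|\tilde\alpha_1a_1/(\tilde\alpha_2a_2)|=\frac12\ln\frac x{1-x}$, the iteration is
$$y\mapsto y+\ln\frac{1-\tilde\alpha_1\eta}{1-\tilde\alpha_2\eta}.$$
For large $\kappa$, this map is strictly increasing, and its increment has the sign of $\eta$. Its derivative at $x_-$ is
$$\rho=1+2x_-(1-x_-)(\tilde\alpha_2-\tilde\alpha_1)\eta'(x_-)\in(0,1).$$
Every orbit starting with $0<x<x_+$ therefore converges geometrically to $x_-$. The values of $\eta$ along it are summable, so $a$ has a nonzero limit. Hence the orbit of $F$ converges to a regular fixed point $\xi_0$.

At $\xi_0$, the derivative $F'$ multiplies the direction $(\tilde\alpha_1a_1,\tilde\alpha_2a_2)$ by $\rho$, and row $0$ by $1-\mu\phi(\mu)$. These directions are orthogonal and span the range of $P\Pi_{\xi_0}$. So $\xi_0$ is a trap.

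The orbit of $F$ enters the neighborhood of Lemma 2(b) after finitely many steps. By Lemma 2(a), so does the orbit of $F_\varepsilon$ for all small $\varepsilon$, and the run stalls.

This applies to the whole open cone $0<|\tilde\alpha_1a_1|<|\tilde\alpha_2a_2|$. For large $\kappa$, its complement has Gaussian measure
$$\frac2\pi\arctan\frac{\tilde\alpha_1}{\tilde\alpha_2}\le\frac{8}{\pi\kappa}\big(1+O(\ell)\big)\le\frac3\kappa.\qquad\square$$

## E Analysis of FeDLRT with a frozen corner

*Proof of Theorem 3.* From (3), $\|D_c^{j+1}\|\le(1+\lambda L)\|D_c^j\|+\lambda\|g\|$. Thus $\|D_c^j\|\le((1+\lambda L)^j-1)\|g\|/L$. For $s\lambda L\le1$, this gives
$$\|D_c^s+s\lambda g\|\le\lambda L\sum_{j<s}\|D_c^j\|\le\Big(\frac{e^{s\lambda L}-1}{s\lambda L}-1\Big)s\lambda\|g\|\le(e-2)s\lambda\|g\| .$$
Hence $D=-s\lambda z+R$, with $R=QR$ and $\|R\|\le(e-2)s\lambda\|g\|$. Since $L\le1/(s\lambda)$ and $\|g\|\le\|z\|$,
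$$\mathcal L(W+D)-\mathcal L(W)\le\langle z,D\rangle+\frac{\|D\|^2}{2s\lambda}=\frac{\|R\|^2-(s\lambda)^2\|z\|^2}{2s\lambda}\le-\frac{s\lambda}5\|z\|^2 .$$
This proves (a).

For (b), we have $P_WD=-s\lambda g+R$. The same calculation bounds the right side of (10) by $-\frac{s\lambda}5\|g\|^2+O(\varepsilon^3)$. Now apply (8) and the last paragraph of Appendix B.

For (c), let $K_Q$ be the compression of $H$ to the range of $Q$. Then $P_WD=-\phi(K_Q)g$, and $\lambda\le\phi(h)\le1/h$ on $[\mu,L]$. Expanding the quadratic loss and using (7),
$$\mathcal L(W^+)-\mathcal L(W)=-\big\langle g,\big(\phi(K_Q)-\tfrac12K_Q\phi(K_Q)^2\big)g\big\rangle+O(\varepsilon^3)\le-\frac\lambda2\|g\|^2+O(\varepsilon^3).$$
The claim follows from (8) in the same way. $\square$
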